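\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fs}{\mathfrak{s}_T}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\pre}{\widetilde{\theta}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\asA}[1]{\ensuremath{(\mathcal{A}_{#1})}}
\newcommand{\asB}[1]{\ensuremath{(\mathcal{B}_{#1})}}
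\newcommand{\asC}{\ensuremath{(\mathcal{C})}}

\title{A short proof of consistent support recovery\\ for high-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Marushkevych, Pina and Podolskij on sign consistency of the adaptive Lasso for the drift of a high-dimensional ergodic diffusion. Testing the gradient of the likelihood against one deterministic vector per inactive coordinate reduces the theorem to a single inequality and two union bounds. The original rate conditions are unchanged, and the argument also yields uniqueness and asymptotic normality of the estimator. The statement needs a correction: its original proof uses two estimates on the weights that do not follow from the listed assumptions. We include weak forms of these estimates among the hypotheses, and show by counterexamples that the theorem is false if either is omitted.
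\end{abstract}

\tableofcontents

\section{Introduction}

When the drift of a stochastic differential equation is built from many candidate terms, a basic statistical task is to decide which of them are present. We consider this question for a $d$-dimensional ergodic diffusion
\begin{equation}\label{model}
dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j,
\end{equation}
observed continuously on $[0,T]$. The maps $\phi_j:\R^d\to\R^d$ are known, and $W$ is a standard Brownian motion independent of $X_0$. The unknown vector $\theta_0$ lies in an open set $\Theta\subseteq\R^p$ and has $s$ nonzero coordinates.

Error bounds for $l_1$-penalised drift estimators are known for Ornstein--Uhlenbeck processes \cite{GM19}, for more general drifts \cite{CMP25} and for discretely observed L\'evy-driven models \cite{DJ26}. Support recovery by the Lasso in the Ornstein--Uhlenbeck case was proved in \cite{BIM10}. The adaptive Lasso of Zou \cite{Zou06} was analysed for high-dimensional regression by Huang, Ma and Zhang \cite{HMZ08}, and adaptive penalties were applied to diffusions in \cite{DFII24,DI12,GM19}. For the model \eqref{model} with growing $d$, $p$ and $s$, sign consistency of the adaptive Lasso is the main theorem of Marushkevych, Pina and Podolskij \cite[Theorem 2.5]{MPP25}.

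Their proof is the only one we know. It splits the failure of sign consistency into five events and bounds these through nine auxiliary statements. Much of the work concerns the random matrix $C_T^{\cS^C\cS}(C_T^{\cS\cS})^{-1}$, where $C_T$ is the empirical Fisher information and $\cS$ is the support of $\theta_0$. This matrix has to be bounded and then compared with its population version. A similar comparison is made in \cite[Lemma A.1]{BIM10}.

Our proof of Theorem \ref{thm:main} never forms this matrix. Regressing each inactive $\phi_j$ on the active ones under the invariant law gives the exact identity \eqref{identity}, in which the population irrepresentable condition appears directly. H\"older's inequality bounds the remainder at the rates assumed in \cite{MPP25}.

The tools have a history. Solving the active equations and then checking the inactive ones is the primal--dual witness method \cite{Wai09,ZY06}. Regression under the population law is used in \cite{Wai09} for Gaussian designs, where it produces independent residuals; we need only orthogonality. Writing the optimality conditions with the population Hessian, and treating the rest as noise, follows the analysis of the graphical Lasso in \cite{RWRY11}. Our two lemmas are standard estimates. They have counterparts in \cite[Lemma 6.1, Proposition 6.4, Lemma 6.6]{MPP25}, the one on the weights goes back to \cite{HMZ08}, and both are proved here in full.

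We stress that \emph{Theorem 2.5 of \cite{MPP25} is false as printed}. Its proof relies on two estimates that its assumptions do not imply. Assumption \asB4 below records weak forms of them, so our theorem covers every case in which the original argument is valid. Proposition \ref{prop:counter} shows that neither can be dropped, and Proposition \ref{prop:threshold} describes what holds under the printed assumptions alone.

Sections \ref{ss:notation} and \ref{ss:model} fix the setting. Section \ref{s:main} states and proves the main results, using the two lemmas of Section \ref{s:aux}. Section \ref{s:examples} discusses Assumption \asB4 and is not needed for these proofs.

\subsection{Notation}\label{ss:notation}

We largely keep the notation of \cite{MPP25}. Coordinates are superscripts, $\star$ is transposition, and $e_1,\dots,e_p$ is the canonical basis of $\R^p$. We write $x_\cS$ for a subvector and $A^{\cS\cS}$, $A^{\cS j}$, $A^{j\cS}$ for blocks of a matrix. The operator norm of $A$ is $\|A\|_{\rm op}$, and $\|A\|_{\max}:=\max_{i,j}|A^{ij}|$. The relation $x=_sy$ means that $\sign(x^j)=\sign(y^j)$ for all $j$, where $\sign(0)=0$.

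Limits are taken as $T\to\infty$, and any quantity not declared fixed may depend on $T$. ``With high probability'' means with probability tending to one.

\subsection{The model and standing assumptions}\label{ss:model}

Let $\cS=\{1,\dots,s\}$ be the support of $\theta_0$, with $1\le s<p$, and let $\theta_{\min}:=\min_{i\in\cS}|\theta_0^i|$. With $\Phi:=(\phi_1,\dots,\phi_p)$, put
\[
C_T:=\frac1T\int_0^T\Phi(X_t)^\star\Phi(X_t)\,dt,\qquad
\epsilon_T:=\frac1T\int_0^T\Phi(X_t)^\star dW_t,
\]
and
\[
C_\infty:=\E[C_T],\qquad \Delta:=C_T-C_\infty,\qquad
\fL:=\max_{j\notin\cS}\|C_\infty^{\cS j}\|_2,\qquad \fM:=\max_{j\le p}C_\infty^{jj}.
\]
The following conditions are those of \cite{MPP25}.

\medskip\noindent\textbf{Assumption \asA1:} The drift is globally Lipschitz and satisfies $\langle b_\theta(x),x\rangle\ge M\|x\|_2^2$ for some $M>0$.

\medskip\noindent\textbf{Assumption \asA2:} The process $X$ is started from its invariant law.

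\medskip\noindent\textbf{Assumption \asA3:} The smallest eigenvalue $\tau$ of $C_\infty^{\cS\cS}$ is positive.

\medskip\noindent
Inserting \eqref{model} into the scaled negative log-likelihood
\[
L_T(\theta):=\frac1T\int_0^Tb_\theta(X_t)^\star dX_t+\frac1{2T}\int_0^T\|b_\theta(X_t)\|_2^2\,dt
\]
gives
\begin{equation}\label{quadratic}
L_T(\theta_0+h)=L_T(\theta_0)+\epsilon_T^\star h+\tfrac12h^\star C_Th,\qquad h\in\R^p.
\end{equation}

\section{Main results}\label{s:main}

Given a pre-estimator $\pre$ and $\lambda>0$, the adaptive Lasso $\est$ is any minimiser over $\Theta$ of
\[
F(\theta):=L_T(\theta)+\lambda\sum_{j=1}^pw^j|\theta^j|,\qquad w^j:=|\pre^j|^{-1},
\]
with the convention $\infty\cdot0=0$. As in \cite{MPP25}, the definition presupposes that a minimiser exists. For $\Theta=\R^p$ our proof shows that it does, with high probability. The next four assumptions are again those of \cite{MPP25}.

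\medskip\noindent\textbf{Assumption \asB1:} There are deterministic $\eta_0\in\R^p$ and $r_T,\cM_{1,T},\cM_{2,T}$ such that $r_T\|\pre-\eta_0\|_\infty=O_\P(1)$ and
\[
\max_{j\notin\cS}|\eta_0^j|\le\cM_{2,T},\qquad
\bigg(\sum_{i\in\cS}\Big(\frac1{|\eta_0^i|}+\frac{\cM_{2,T}}{|\eta_0^i|^2}\Big)^2\bigg)^{1/2}\le\cM_{1,T}=o(r_T).
\]

\noindent\textbf{Assumption \asB2:} Let $u:=(\sign(\theta_0^i)/|\eta_0^i|)_{i\in\cS}$ and $a_j:=(C_\infty^{\cS\cS})^{-1}C_\infty^{\cS j}$. For a fixed $\kappa<1$,
\[
|\eta_0^j|\,|a_j^\star u|\le\kappa,\qquad j\notin\cS.
\]

\noindent\textbf{Assumption \asB3:} We have $\fL/\tau>\tau_0$ for a fixed $\tau_0>0$, and
\begin{gather}
\bigg(\Big(\frac1{\theta_{\min}^2}+\frac{(\cM_{2,T}+r_T^{-1})^2(\tau/\sqrt s+2\fL)^2}{\lambda^2}\Big)(\sqrt\cK+\fM)+\cK s\bigg)\frac{s\log p}{\tau^2T}\to0,\label{B3a}\\
\frac{\log p}T+\Big(\frac1s+\frac{\fL^2}{\tau^2}\Big)\frac{\cK s^2\log p}{\tau^2T}\,\cM_{1,T}^2+\frac{\lambda\cM_{1,T}}{\theta_{\min}\tau}\to0.\label{B3b}
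\end{gather}

\noindent\textbf{Assumption \asC:} The number $\cK>0$ satisfies $\E[\exp(\mu\,v^\star\Delta v)]\le\exp(\cK\mu^2/T)$ for all $\mu\in\R$ and all unit vectors $v\in\R^p$.

\medskip
To state the hypothesis missing from \cite{MPP25}, put $\tu:=(w^i\sign(\theta_0^i))_{i\in\cS}$ and
\[
\zeta_T:=\max_{j\notin\cS}\big\||\pre^j|\tu-|\eta_0^j|u\big\|_2,\qquad
N_T:=\max_{j\notin\cS}|\eta_0^j|\,\|u\|_2,
\]
with $\zeta_T:=\infty$ if an active weight is infinite.

\medskip\noindent\textbf{Assumption \asB4:} For a fixed $\varepsilon\in(0,1-\kappa)$,
\[
\text{(i)}\quad\P\Big(\frac{\fL}{\tau}\,\zeta_T>\varepsilon\Big)\to0,\qquad\qquad
\text{(ii)}\quad\Big(\frac1s+\frac{\fL^2}{\tau^2}\Big)\frac{\cK s^2\log p}{\tau^2T}\,N_T^2\to0.
\]

\begin{remark}\label{rem:B4}
Stronger forms of both parts are used in the proof of \cite[Lemma 6.9]{MPP25}. That proof infers from $\zeta_T=o_\P(1)$ that $(s^{-1/2}+2\fL/\tau)\zeta_T$ is small, although $\fL/\tau$ is bounded only from below. It also uses $N_T\le\cM_{1,T}$, which gives (ii) by \eqref{B3b} but does not follow from \asB1. Assumption \asB4 is automatic when $\fL/\tau$ and $\cM_{2,T}$ are bounded; see Section \ref{ss:automatic}.
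\end{remark}

\begin{theorem}\label{thm:main}
Under \asA1--\asA3, \asB1--\asB4 and \asC, the function $F$ has a unique minimiser on $\R^p$ with high probability, and
\[
\P(\est=_s\theta_0)\to1.
\]
\end{theorem}

\begin{proof}
Set
\[
\delta:=\frac s\tau\|\Delta\|_{\max},\qquad \nu:=\sqrt s\,\|\epsilon_T\|_\infty,\qquad \Lambda:=\frac1{\sqrt s}+\frac\fL\tau.
\]
Lemmas \ref{lem:noise} and \ref{lem:weights} give
\[
\delta^2=O_\P\Big(\frac{\cK s^2\log p}{\tau^2T}\Big),\qquad
\nu^2=O_\P\Big(\frac{(\sqrt\cK+\fM)s\log p}{T}\Big),\qquad
\|\tu\|_2=O_\P(\cM_{1,T}),
\]
and \asB1 gives $\max_{j\notin\cS}|\pre^j|=O_\P(\cM_{2,T}+r_T^{-1})$. Comparing term by term with \asB3, we obtain
\begin{equation}\label{rates}
\delta=o_\P(1),\qquad
\frac{\nu+\lambda\|\tu\|_2}{\tau\theta_{\min}}=o_\P(1),\qquad
\frac{\Lambda\nu}\lambda\max_{j\notin\cS}|\pre^j|=o_\P(1).
\end{equation}
We work on the event that $\delta\le1/2$ and $\tu$ is finite.

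\smallskip\noindent\emph{Step 1: the active coordinates.}
Since $\|\Delta^{\cS\cS}\|_{\rm op}\le\tau\delta$, the eigenvalues of $C_T^{\cS\cS}$ are at least $\tau/2$. Hence there is exactly one $h\in\R^p$ supported in $\cS$ for which
\begin{equation}\label{witness}
g:=\nabla L_T(\theta_0+h)=C_Th+\epsilon_T\qquad\text{satisfies}\qquad g_\cS=-\lambda\tu,
\end{equation}
and it obeys
\begin{equation}\label{hbound}
\tau\|h\|_2\le2\big(\|\epsilon_{T,\cS}\|_2+\lambda\|\tu\|_2\big)\le2\big(\nu+\lambda\|\tu\|_2\big).
\end{equation}
By \eqref{rates}, with high probability $\|h\|_2<\theta_{\min}$, and then $\bar\theta:=\theta_0+h=_s\theta_0$.

\smallskip\noindent\emph{Step 2: the inactive coordinates.}
For $j\notin\cS$ let $v_j:=e_j-\sum_{i\in\cS}a_j^ie_i$. By the definition of $a_j$, the vector $C_\infty v_j$ vanishes on $\cS$. Thus $v_j^\star C_\infty h=0$, and
\begin{equation}\label{identity}
g^j+\lambda a_j^\star\tu=v_j^\star g=v_j^\star(\epsilon_T+\Delta h).
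\end{equation}
We have $\|a_j\|_2\le\fL/\tau$, so $\|v_j\|_1\le\sqrt s\,\Lambda$. Also $\sqrt s\,\|\Delta h\|_\infty\le\delta\tau\|h\|_2$. H\"older's inequality and \eqref{hbound} therefore yield
\begin{equation}\label{key}
|g^j+\lambda a_j^\star\tu|\le\Lambda\big(\nu+\delta\tau\|h\|_2\big)\le2\Lambda\big(\nu+\lambda\delta\|\tu\|_2\big).
\end{equation}
Multiply by $|\pre^j|/\lambda$. As $|\pre^j|\tu$ lies within distance $\zeta_T$ of $|\eta_0^j|u$, Assumption \asB2 gives
\[
\max_{j\notin\cS}\frac{|g^j|}{\lambda w^j}\le\kappa+\frac\fL\tau\zeta_T+\frac{2\Lambda\nu}\lambda\max_{j\notin\cS}|\pre^j|+2\Lambda\delta(N_T+\zeta_T).
\]
The first two terms sum to at most $\kappa+\varepsilon<1$ with high probability, by \asB4(i). The third is $o_\P(1)$ by \eqref{rates}. So is the fourth, because $\Lambda\delta N_T=o_\P(1)$ by \asB4(ii), and $\Lambda\zeta_T=O_\P(1)$ by \asB4(i) and Lemma \ref{lem:weights}. Hence, with high probability, $|g^j|<\lambda w^j$ for all $j\notin\cS$.

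\smallskip\noindent\emph{Step 3: conclusion.}
Suppose that the conclusions of Steps 1 and 2 hold, and let $z\in\R^p$. For $i\in\cS$ we have $w^i(|\bar\theta^i+z^i|-|\bar\theta^i|)\ge\tu^iz^i$, so \eqref{quadratic} and \eqref{witness} give
\[
F(\bar\theta+z)-F(\bar\theta)\ge\tfrac12z^\star C_Tz+\sum_{j\notin\cS}(\lambda w^j-|g^j|)\,|z^j|.
\]
Both terms are nonnegative. The sum vanishes only if $z$ is supported in $\cS$, and then $z^\star C_Tz\ge\tau\|z\|_2^2/2$. Thus $\bar\theta$ is the unique minimiser of $F$ on $\R^p$. A minimiser of the convex function $F$ over the open set $\Theta$ is a global minimiser, so $\est=\bar\theta=_s\theta_0$.
\end{proof}

Equation \eqref{witness} also gives the asymptotic normality stated in \cite[Theorem 2.6]{MPP25}, under the same additional condition. The leading term carries a minus sign that is absent there, which does not affect the limit.

\begin{theorem}\label{thm:normal}
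In the setting of Theorem \ref{thm:main}, let $\alpha\in\R^s$ with $0<\|\alpha\|_2\le1$, and put $\fs^2:=\alpha^\star(C_\infty^{\cS\cS})^{-1}\alpha$. If
\begin{equation}\label{ANcond}
\frac{\lambda^2T\cM_{1,T}^2}{\fs^2\tau^2}+\frac{s\log s}{\sqrt T\,\fs}\Big(\sqrt\cK+\fM+\frac{s\cK}{\tau^4}\Big)\to0,
\end{equation}
then, with a remainder that is uniform in $\alpha$,
\[
\sqrt T\,\fs^{-1}\alpha^\star(\est_\cS-\theta_{0,\cS})=-\sqrt T\,\fs^{-1}\alpha^\star(C_\infty^{\cS\cS})^{-1}\epsilon_{T,\cS}+o_\P(1)\to_D\mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
Let $c:=\fs^{-1}(C_\infty^{\cS\cS})^{-1}\alpha$. Then $c^\star C_\infty^{\cS\cS}c=1$, so $\|c\|_2\le\tau^{-1/2}$. With high probability $\delta\le1/2$ and $\est-\theta_0=h$, and \eqref{witness} gives
\[
\fs^{-1}\alpha^\star h_\cS=c^\star C_\infty^{\cS\cS}h_\cS=-c^\star\epsilon_{T,\cS}-c^\star(\lambda\tu+\Delta^{\cS\cS}h_\cS).
\]
By \eqref{hbound}, the remainder in the theorem is at most
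\[
2\sqrt{T/\tau}\;\lambda\|\tu\|_2+2\sqrt{T/\tau}\;\tau^{-1}\|\Delta^{\cS\cS}\|_{\rm op}\|\epsilon_{T,\cS}\|_2,
\]
which does not involve $\alpha$. Since $\tau^{-1/2}\le(\tau\fs)^{-1}$, the first term is $o_\P(1)$ by \eqref{ANcond}. If $s=1$, then $\E\|\epsilon_{T,\cS}\|_2^2=\tau/T$ and the second term is $\delta\cdot O_\P(1)$. If $s\ge2$, Lemma \ref{lem:noise} with $I=\cS$ shows that it is
\[
O_\P\bigg(\frac{s\log s}{\sqrt T\,\fs}\Big(\frac{s\cK}{\tau^4}\Big)^{1/2}(\sqrt\cK+\fM)^{1/2}\bigg),
\]
which is $o_\P(1)$ by \eqref{ANcond} and $2\sqrt{xy}\le x+y$.

Finally, $\sqrt Tc^\star\epsilon_{T,\cS}$ is the terminal value of a continuous martingale with bracket $V:=c^\star C_T^{\cS\cS}c$, and $|V-1|\le\delta$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY99}, it equals $B_V$ for a standard Brownian motion $B$ on an extension of the probability space. Since $V\to1$ in probability, $B_V=B_1+o_\P(1)$.
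\end{proof}

Without \asB4, inequality \eqref{key} still decides whether sign consistency holds, except in a boundary case.

\begin{proposition}\label{prop:threshold}
Assume \asA1--\asA3, \asB1, \asB3 and \asC. The quantity
\[
\widehat\kappa_T:=\max_{j\notin\cS}|\pre^j|\,\big|C_T^{j\cS}(C_T^{\cS\cS})^{-1}\tu\big|
\]
is well defined with high probability, and for every fixed $x>0$,
\[
\P(\widehat\kappa_T\le1-x)-o(1)\le\P(\est=_s\theta_0)\le\P(\widehat\kappa_T\le1+x)+o(1).
\]
\end{proposition}

\begin{proof}
Neither \asB2 nor \asB4 was used in \eqref{rates}--\eqref{key}. Let $g_0$ be the vector obtained by taking $\lambda=0$ in \eqref{witness}. For $j\notin\cS$ we have $g^j=g_0^j-\lambda C_T^{j\cS}(C_T^{\cS\cS})^{-1}\tu$, and $|g_0^j|\le2\Lambda\nu$ by \eqref{key}. So \eqref{rates} gives $\max_{j\notin\cS}|g^j|/(\lambda w^j)=\widehat\kappa_T+o_\P(1)$. Steps 1 and 3 now give the lower bound. For the upper bound, the Karush--Kuhn--Tucker conditions force a minimiser with the correct signs to equal $\bar\theta$ and to satisfy $|g^j|\le\lambda w^j$ for all $j\notin\cS$.
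\end{proof}

\section{Examples and counterexamples}\label{s:examples}

\subsection{Pre-estimators that satisfy the additional assumption}\label{ss:automatic}

Assume \asB1--\asB3. By Lemma \ref{lem:weights}, part (i) of \asB4 holds if $\fL\cM_{1,T}=o(\tau r_T)$, and in particular if $\fL/\tau$ is bounded, as it is in the regime of \cite[Remark 2.4]{MPP25}. Since $N_T\le\cM_{2,T}\cM_{1,T}$, part (ii) follows from \eqref{B3b} if $\cM_{2,T}$ is bounded.

Part (ii) also holds for both pre-estimators of \cite[Section 3]{MPP25}. For the Lasso, $\eta_0=\theta_0$ and $N_T=0$. For the marginal estimator, the partial orthogonality assumption made there provides a number $\rho_T$ with $\fL\le\sqrt s\rho_T$ and $\sqrt s\rho_TN_T\le\tau$. Hence $\Lambda N_T\le1+1/\tau_0$, and (ii) follows from \eqref{B3a}.

\subsection{Failure of support recovery without the additional assumption}

\begin{proposition}\label{prop:counter}
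For each of the two parts of \asB4, there is a sequence of models and pre-estimators that satisfies \asA1--\asA3, \asB1--\asB3, \asC{} and the other part, has $C_\infty$ positive definite, and has $\P(\est=_s\theta_0)\to0$.
\end{proposition}

\begin{proof}
\emph{A family of planar diffusions.} Take $d=2$ and $\Theta=\R^p$, let $J$ be the rotation by $\pi/2$, and set
\[
\phi_0(x)=x,\qquad \phi_j(x)=f_j(\|x\|_2)\,\frac{Jx}{\|x\|_2},\qquad f_j\in C_c^\infty(0,\infty).
\]
Every $b_\theta$ is Lipschitz with $\langle b_\theta(x),x\rangle=\|x\|_2^2$, so \asA1 holds. We take $X$ stationary. Whatever $\theta_0$ is, It\^o's formula shows that $R=\|X\|_2^2$ solves $dR_t=(2-2R_t)\,dt+2\sqrt{R_t}\,dB_t$ for a scalar Brownian motion $B$. The stationary solution of this equation is unique in law. Hence the process $\|X\|_2$ has the law of $\|Y\|_2$, where $Y$ is the stationary solution of $dY_t=-Y_t\,dt+dW_t$. The matrix $C_T$ depends on $\|X\|_2$ only.

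To check \asC, we use Gaussian concentration. If $Y$ is a centred Gaussian element of a separable Hilbert space with covariance operator of norm at most one, and $\Psi$ is $\ell$-Lipschitz, then $\E e^{\mu(\Psi(Y)-\E\Psi(Y))}\le e^{\mu^2\ell^2/2}$; this is \cite[Theorem 5.5]{BLM13} applied to finite-dimensional projections. On $L^2([0,T];\R^2)$ our process has covariance kernel $\frac12e^{-|t-t'|}I_2$, whose operator norm is at most one. For Lipschitz $G$, the map $y\mapsto T^{-1}\int_0^TG(\|y_t\|_2)\,dt$ is $\|G\|_{\rm Lip}/\sqrt T$-Lipschitz. So \asC{} holds with
\begin{equation}\label{Kexample}
\cK=\frac12\sup_{\|v\|_2=1}\Big\|\Big(\sum_{j=1}^pv^jf_j\Big)^2\Big\|_{\rm Lip}^2.
\end{equation}
Fix $f\in C_c^\infty(0,1)$ with $\E f(\|Y_0\|_2)^2=1$. In both examples $s=1$ and $f_1=f$, so $\tau=1$. We write $g=\nabla L_T(\est)$.

\smallskip\noindent\emph{Part \textup{(i)} cannot be dropped.} Let $f_j=jf+f(\cdot-j)$ for $j\ge2$. Fix $\gamma>1$ and take
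\[
p=\lfloor T^{1/9}\rfloor,\qquad\theta_0=\eta_0=e_1,\qquad\pre=(1,\gamma/p,\dots,\gamma/p)^\star,\qquad\lambda=1/p.
\]
The translates of $f$ have disjoint supports. Therefore $C_\infty$ is positive definite, $\fL=p$ and $\fM=O(p^2)$. Moreover
\[
\Big(\sum_jv^jf_j\Big)^2=\Big(\sum_jjv^j\Big)^2f^2+\sum_{j\ge2}(v^j)^2f(\cdot-j)^2,
\]
so \eqref{Kexample} gives $\cK=O(p^6)$. Assumptions \asB1 and \asB2 hold with $r_T=p$, $\cM_{1,T}=1$ and $\cM_{2,T}=\kappa=0$, and \asB4(ii) holds because $N_T=0$. The left sides of \eqref{B3a} and \eqref{B3b} are $O(p^6\log p/T)$ and $O(p^8\log p/T+1/p)$, so \asB3 holds.

On the event $\{\est=_s\theta_0\}$, optimality gives $g^1=-1/p$ and $|g^p|\le1/\gamma$. Since $C_T^{p1}=pC_T^{11}$, on this event we also have
\[
g^p=pg^1+(\epsilon_T^p-p\epsilon_T^1)=-1+(\epsilon_T^p-p\epsilon_T^1).
\]
The It\^o isometry gives $\E(\epsilon_T^p-p\epsilon_T^1)^2\le\|f\|_\infty^2/T$. As $1/\gamma<1$, Chebyshev's inequality yields $\P(\est=_s\theta_0)=O(1/T)$.

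\smallskip\noindent\emph{Part \textup{(ii)} cannot be dropped.} Let $p=3$, keep $f_1$ and $f_2$, and put $f_3(r)=(r-m)f(r)$ with $m=\E[\|Y_0\|_2f(\|Y_0\|_2)^2]$. Then $C_\infty$ is positive definite, $a_2=\fL=2$, $a_3=0$, and $\cK$ and $\fM$ are constants. For $T\ge4$ take
\[
\theta_0=T^3e_1,\qquad\pre=\eta_0=(T,1,T^2)^\star,\qquad\lambda=T^2.
\]
Assumptions \asB1 and \asB2 hold with $r_T=T$, $\cM_{1,T}=2$, $\cM_{2,T}=T^2$ and $\kappa=1/2$, and \asB4(i) holds because $\zeta_T=0$. The left sides of \eqref{B3a} and \eqref{B3b} are $O(1/T)$.

On the event $\{\est=_s\theta_0\}$, optimality gives $g^1=-T$ and $|g^3|\le1$. Eliminating $\est^1$, we get $|Z_T|\le1$, where
\[
Z_T:=C_T^{31}\,\frac{T+\epsilon_T^1}{C_T^{11}}-\epsilon_T^3=T\,C_T^{31}(1+o_\P(1))+o_\P(1)
\]
by Lemma \ref{lem:noise}. The variable $C_T^{31}$ has the law of $T^{-1}\int_0^TG(Y_t)\,dt$ for the bounded, centred, nonzero function $G(y)=(f_1f_3)(\|y\|_2)$. For a stationary reversible ergodic Markov process, $T^{-1/2}\int_0^TG(Y_t)\,dt\to_D\mathcal N(0,\sigma^2)$ whenever $\sigma^2=2\int_0^\infty\E[G(Y_0)G(Y_t)]\,dt$ is finite \cite{KV86}. Here the integrand equals $\|P_{t/2}G\|_{L^2}^2$, where $(P_t)$ is the Ornstein--Uhlenbeck semigroup. It is continuous, positive at zero and at most $e^{-t}\|G\|_{L^2}^2$, so $0<\sigma^2<\infty$. Thus $Z_T/\sqrt T\to_D\mathcal N(0,\sigma^2)$ and $\P(|Z_T|\le1)\to0$.
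\end{proof}

\begin{remark}
In the first example, neither the process nor the sequence $(\phi_j)$ depends on $T$. There $\kappa=0$ and $\fL\zeta_T/\tau=\gamma$, and Theorem \ref{thm:main} applies whenever $0<\gamma<1$. So the range $\varepsilon<1-\kappa$ in \asB4(i) is sharp in this case, up to its endpoint.
\end{remark}

\section{Auxiliary results and proofs}\label{s:aux}

\subsection{Bounds for the Fisher information and the martingale term}

\begin{lemma}\label{lem:noise}
Assume \asC{} and $\log p/T\to0$. For any deterministic set $I\subseteq\{1,\dots,p\}$ with $q\ge2$ elements,
\[
\|\Delta^{II}\|_{\max}^2=O_\P\Big(\frac{\cK\log q}T\Big),\qquad
\|\epsilon_{T,I}\|_\infty^2=O_\P\Big(\frac{(\sqrt\cK+\fM)\log q}T\Big).
\]
\end{lemma}

\begin{proof}
We have $\Delta^{ii}=e_i^\star\Delta e_i$ and, for $i<j$, $\Delta^{ij}=\frac12(v_+^\star\Delta v_+-v_-^\star\Delta v_-)$ with $v_\pm=(e_i\pm e_j)/\sqrt2$. Chernoff's bound under \asC{} and a union bound over these $q^2$ unit vectors give
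\[
\P(\|\Delta^{II}\|_{\max}>x)\le2q^2e^{-Tx^2/(4\cK)}.
\]
This proves the first claim. It also shows that $\max_{j\in I}C_T^{jj}\le\sqrt\cK+\fM$ outside an event of probability at most $2q^2e^{-T/4}=o(1)$.

A continuous local martingale $Z$ with $Z_0=0$ satisfies $\P(|Z_T|>y,\ \langle Z\rangle_T\le b)\le2e^{-y^2/(2b)}$ \cite[Chapter IV]{RY99}. Applying this to $T\epsilon_T^j$, whose bracket is $TC_T^{jj}$, we obtain
\[
\P(\|\epsilon_{T,I}\|_\infty>x)\le2q\exp\Big(-\frac{Tx^2}{2(\sqrt\cK+\fM)}\Big)+2q^2e^{-T/4}.\qedhere
\]
\end{proof}

\subsection{Bounds for the weights}

\begin{lemma}\label{lem:weights}
Under \asB1, we have $\|\tu\|_2\le2\cM_{1,T}$ with high probability, and $\zeta_T=O_\P(\cM_{1,T}/r_T)=o_\P(1)$.
\end{lemma}

\begin{proof}
Let $\beta:=\|\pre-\eta_0\|_\infty$. With high probability $\beta\cM_{1,T}\le1/2$. For $i\in\cS$ we have $|\eta_0^i|\ge1/\cM_{1,T}$, so on this event $|\pre^i|\ge|\eta_0^i|/2$, which gives the first claim. On the same event, for $i\in\cS$ and $j\notin\cS$,
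\[
\bigg|\frac{|\pre^j|}{|\pre^i|}-\frac{|\eta_0^j|}{|\eta_0^i|}\bigg|
\le\frac\beta{|\pre^i|}+\frac{\beta|\eta_0^j|}{|\pre^i||\eta_0^i|}
\le2\beta\Big(\frac1{|\eta_0^i|}+\frac{\cM_{2,T}}{|\eta_0^i|^2}\Big).
\]
Summing the squares over $i\in\cS$ yields $\zeta_T\le2\beta\cM_{1,T}$.
\end{proof}

\end{document}
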